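# The Price of Learning Features in Doubly Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of robust reinforcement learning (RL) in $d$-rectangular linear Markov decision processes (MDPs) assumes known features, while implementations learn them with latent variable models. We study the statistical cost of this step in online doubly regularized MDPs with known rewards, a finite realizable model class, and a bounded visitation ratio. For every dynamics penalty and decoder family, we bound the regret from above and below by a one-step modulus of continuity. We then evaluate this modulus for unit-covariance Gaussian decoders in any state dimension of at least two. Suppose that $d$ is polylogarithmic in the number of episodes $K$, and at least of order $\log^{3/2}K$. Without policy regularization, every $f$-divergence penalty then has minimax regret $K^{1/2+o(1)}$, $K^{3/4+o(1)}$ or $K^{1-o(1)}$. Total variation, $\chi^2$ with a large enough weight, and Kullback-Leibler (KL) fall into these three classes in that order. In particular, no algorithm has polynomial sample complexity under the KL penalty, although the model is identifiable. Entropy regularization of the policy improves the $\chi^2$ rate to $K^{1/2+o(1)}$ but leaves the KL rate nearly linear. The upper bounds rest on a dimension-free log-convexity inequality for finite Gaussian mixtures.

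## 1. Introduction

He, Liu and Xu (2026) introduced doubly regularized MDPs, which penalize both the agent's policy and an adversary's changes to the dynamics. To handle large state spaces, they write the transition kernel as a mixture $P(\cdot|s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_i$ and let the adversary perturb each factor $\mu_i$ separately. With known features $\phi$ and uniform feature coverage, they obtain $\widetilde{\mathcal O}(\sqrt K)$ regret for the total variation (TV), $\chi^2$ and KL penalties alike. Their implementation, however, learns $\phi$ with a discrete variational autoencoder. That step has no guarantee, and they note that existing representation learning methods do not directly apply.

In standard RL, unknown features cost only a polynomial factor, because any factorization that predicts the next state is good enough (Agarwal et al., 2020). The robust objective is different. It is computed from the individual factors, whereas the data reveal only their mixture. We ask when a robust policy can still be learned, and at what rate. Under the assumptions of Section 3, our contributions are as follows.

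- We bound the regret from above and below by one modulus of continuity, for every penalty and every family of decoders. For the $\chi^2$ and KL penalties, policy regularization squares this modulus.

- For unit-covariance Gaussian decoders, we show that the regret exponent is determined by the *degree* $m$ of the robust backup as a polynomial in the nominal distribution. In the regime of Table 1 and without policy regularization, the exponent is $1-1/(2m)$.

- We prove that an $f$-divergence penalty can only have degree $1$, $2$ or $\infty$. Among real analytic $f$, only $\chi^2$ can have finite degree.

- We prove a Hölder stability inequality for deconvolving finite Gaussian mixtures. Its constant is polynomial in the number of components and independent of the dimension.

*Table 1.* Minimax regret with unit-covariance Gaussian decoders, total reward at most $1$, and $C_0\log^{3/2}K\le d\le\operatorname{polylog}K$. All other parameters are fixed. The weights $\beta$ and $\eta$ belong to the dynamics and policy regularizers.

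| Penalty | Degree | $\eta=0$ | Fixed $\eta>0$ |
|---|---|---|---|
| TV | $1$ | $\widetilde\Theta(\sqrt K)$ | $\widetilde{\mathcal O}(\sqrt K)$ |
| $\chi^2$, $\beta\ge 1/2$ | $2$ | $\widetilde\Theta(K^{3/4})$ | $\widetilde\Theta(\sqrt K)$ |
| KL | $\infty$ | $Ke^{-\Theta(\sqrt{\log K})}$ | $Ke^{-\Theta(\sqrt{\log K})}$ |
| $\chi^2$, $\beta<1/2$ | $\infty$ | $K/(\log K)^{1+o(1)}$ | $K/(\log K)^{2+o(1)}$ |
| TV ball | $\infty$ | $K/(\log K)^{1/2+o(1)}$ | $\Omega(K/\log K)$ |

**Notations** We write $\Delta_J$ for the probability simplex in $\mathbb R^J$ and $e_j$ for its vertices. The Gaussian $N(0,tI)$ and its density are both denoted $\gamma_t$, with $\gamma_0=\delta_0$. For a signed measure, $\|\nu\|$ is its total mass in absolute value. Let $f$ be convex, finite on $(0,\infty)$ and not affine, with $f(1)=0$ and $f(0)=f(0^+)$. Then $\mathrm D_f(\mu'\|\mu)$ is $\int f(d\mu'/d\mu)\,d\mu$ plus $f'(\infty)$ times the mass of the singular part of $\mu'$. TV, KL and $\chi^2$ correspond to $\frac12|t-1|$, $t\log t$ and $(t-1)^2$. The Le Cam distance is defined by $\mathrm{LC}(p,q)^2=\frac12\int (p-q)^2/(p+q)$. It satisfies

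$$\mathrm{TV}\le \mathrm{LC}\le1,\qquad 1-\textstyle\int\sqrt{pq}\ \le\ \mathrm{LC}^2\ \le\ \|\sqrt p-\sqrt q\|_2^2=2\big(1-\int\sqrt{pq}\big).\tag{1.1}$$

## 2. Most Related Work

**Robust MDPs with Linear Structure** Factor-wise uncertainty was introduced by Goyal & Grand-Clément (2023). Learning guarantees with known features were given by Ma et al. (2022) and Liu & Xu (2024) for uncertainty sets, and by Tang et al. (2025) and He et al. (2026) for penalties. The visitation ratio is due to He et al. (2025). Hu et al. (2024) perturb both the features and the factors of a low-rank model. Ghosh et al. (2025) allow general function approximation with $(s,a)$-rectangular sets, where the objective does not depend on a factorization.

**Representation Learning** Agarwal et al. (2020) and Uehara et al. (2022) learn non-robust low-rank MDPs from a finite model class with polynomially many samples. Our algorithm adapts optimistic maximum likelihood (Liu et al., 2023), and its analysis uses the coverability argument of Xie et al. (2023).

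**Mixtures and Deconvolution** Moduli of continuity as a measure of statistical difficulty go back to Donoho & Liu (1991), and logarithmic rates are classical in Gaussian deconvolution (Fan, 1991). Our lower bound combines duality for polynomial approximation (Lepski et al., 1999) with the smoothing of lattice Gaussians (Micciancio & Regev, 2007). The parameter recovery guarantees of Doss et al. (2023) treat the number of components as fixed, and those of Qiao et al. (2022) grow exponentially with the dimension. Log-convexity of the heat flow is classical in $L^2$ (Agmon & Nirenberg, 1963). We need an $L^1$ version without dimensional constants. One step of its proof is a multivariate analogue of the Nikolskii-type inequalities of Borwein & Erdélyi (2000), which we derive from the rank bound of Fan & Hoffman (1954).

## 3. Preliminaries

**Latent Variable Models** The state space is $\mathcal S=\mathbb R^D$, there are $A$ actions, and the horizon is $H\ge2$. The initial law and the rewards $r_h\ge0$ are known, with $\sum_h\sup r_h\le1$. Per-step rewards in $[0,1]$ are covered by dividing the rewards, $\beta$ and $\eta$ by $H$. A *decoder family* $\mathcal F$ is any set of probability measures on $\mathcal S$. For each $h<H$, a model $M$ specifies features $\phi_h(s,a)\in\Delta_d$ and factors $\mu_{h,1},\dots,\mu_{h,d}\in\mathcal F$. Its kernel is $P_h^M(\cdot|s,a)=\sum_i\phi_{h,i}(s,a)\mu_{h,i}$.

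**Doubly Regularized MDP** A *penalty* is a function $\mathsf R(\mu',\mu)\in[0,\infty]$ with $\mathsf R(\mu,\mu)=0$. The main example is $\mathsf R=\beta\mathrm D_f$ with $\beta>0$. The *TV ball* of radius $b\in(0,1)$ has $\mathsf R=0$ when $\mathrm{TV}\le b$ and $\mathsf R=\infty$ otherwise. Define

$$\rho(\mu,V)=\inf_{\mu'}\big\{\mathbb E_{\mu'}V+\mathsf R(\mu',\mu)\big\},\qquad \mathcal T_h^MV(s,a)=\sum_{i=1}^d\phi_{h,i}(s,a)\,\rho(\mu_{h,i},V).$$

The map $\rho(\mu,\cdot)$ is monotone, is $1$-Lipschitz in the supremum norm, and takes values between $\inf V$ and $\sup V$.

The policy regularizer is $\Omega^\eta(\pi)=\eta\,\mathrm{KL}(\pi\|\widetilde\pi)$, where $\eta\ge0$ and $\widetilde\pi$ is uniform. Up to a constant, this is the negative Shannon entropy. Following He et al. (2026, Proposition 6.2), a policy $\pi$ has $Q_H^\pi=r_H$ and

$$V_h^\pi(s)=\langle\pi_h(\cdot|s),Q_h^\pi(s,\cdot)\rangle-\Omega^\eta(\pi_h(\cdot|s)),\qquad Q_h^\pi=r_h+\mathcal T_h^MV_{h+1}^\pi .$$

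Maximizing at each step gives optimal values $V_h^*,Q_h^*\in[0,1]$. The optimal policy is proportional to $e^{Q_h^*/\eta}$, or is greedy if $\eta=0$. Let $J_M^\pi$ and $J_M^*$ be the expectations of $V_1^\pi$ and $V_1^*$ under the initial law.

**Degree of a Penalty** We call a penalty *law-based* if every finite set $v=\{v_1<\dots<v_J\}\subset[0,1]$ has a continuous function $\Psi_v$ on $\Delta_J$ such that, whenever $V$ has range $v$,

$$\rho(\mu,V)=\Psi_v(p),\qquad p_j=\mu(V=v_j).$$

All $f$-divergence penalties and the TV ball are law-based. Data processing reduces the infimum to one over $\Delta_J$. The result is convex and lower semicontinuous in $p$, hence continuous (Rockafellar, 1970, Theorem 10.2).

**Definition 3.1** (Degree). The degree of a law-based penalty is the supremum over $v$ of the polynomial degree of $\Psi_v$. A function that is not a polynomial has degree $\infty$.

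We exclude degree $0$, where the dynamics are irrelevant. The standard dual formulas (Tang et al., 2025) are

$$\rho_{\rm TV}=\mathbb E_\mu\min\{V,\inf V+\beta\},\qquad \rho_{\chi^2}=\mathbb E_\mu V-\frac{\mathrm{Var}_\mu V}{4\beta},\qquad \rho_{\rm KL}=-\beta\log\mathbb E_\mu e^{-V/\beta},$$

where the second holds for $V\in[0,1]$ and $\beta\ge1/2$. The corresponding degrees are $1$, $2$ and $\infty$.

**Learning Goal** The agent knows a finite class $\mathcal M$ that contains the true model $M^o$. It runs policies $\pi^1,\dots,\pi^K$ under the nominal kernel of $M^o$, where $K\ge2$. Its regret is $\mathrm{Regret}(K)=\sum_k\big(J^*_{M^o}-J^{\pi^k}_{M^o}\big)$.

**Assumption 3.2** (Bounded visitation measure ratio). In $M^o$, for every policy $\pi$ and $h\le H-2$, the infima defining $\rho(\mu_{h,i},V_{h+1}^\pi)$ are attained. Let $\mathrm q_h^\pi$ be the law of $(s_h,a_h)$ under these worst-case factors, and let $\mathrm d_h^\pi$ be its nominal law. Then $\mathrm q_h^\pi\le C_{vr}\mathrm d_h^\pi$ for all $h<H$.

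The *minimax regret* is the supremum, over problems with parameters at most $d,A,H,|\mathcal M|,C_{vr}$, of the smallest worst-case expected regret of any algorithm.

## 4. Algorithm

Algorithm 1 keeps the models that fit the observed transitions and plans robustly in the most favorable one. Densities are taken with respect to the sum of all factors that appear in $\mathcal M$.

---

**Algorithm 1** Optimistic robust soft planning with learned features

**Require:** class $\mathcal M$, failure probability $\alpha\in(0,1)$, and $\iota=\log(2H|\mathcal M|/\alpha)$.

**for** $k=1,\dots,K$ **do**

1. Compute $\mathcal L_h^k(M)=\sum_{j<k}\log P_h^M(s_{h+1}^j|s_h^j,a_h^j)$ for all $M\in\mathcal M$ and $h<H$.
2. Set $\mathcal M_k=\{M:\mathcal L_h^k(M)\ge\max_{M'}\mathcal L_h^k(M')-\iota\text{ for all }h<H\}$. If this set is empty, use $\mathcal M$.
3. Choose $M_k\in\arg\max_{M\in\mathcal M_k}J_M^*$.
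4. Collect a trajectory with the optimal policy $\pi^k$ of $M_k$.

---

The algorithm enumerates $\mathcal M$. Our guarantees concern samples and not computation.

## 5. Theoretical Results

The central quantity measures how far apart two robust backups can be when the corresponding next-state laws are close.

**Definition 5.1** (Modulus). Let

$$\omega_d(\delta)=\sup\Big\{\sum_{i=1}^d(\phi_i-\phi_i')\rho(\mu_i,V)\ :\ \mathrm{LC}\Big(\sum_i\phi_i\mu_i,\sum_i\phi'_i\mu_i\Big)\le\delta\Big\},$$

where the supremum is over $\phi,\phi'\in\Delta_d$, factors $\mu_1,\dots,\mu_d\in\mathcal F$, and measurable $V:\mathcal S\to[0,1]$.

By uniform approximation, it suffices to consider $V$ with finite range.

**Theorem 5.2** (Upper bound). For any penalty and decoder family, under Assumption 3.2, Algorithm 1 satisfies with probability at least $1-\alpha$

$$\mathrm{Regret}(K)\le7\,C_{vr}HK\,\omega_{2d}(\delta_K),\qquad \delta_K=\sqrt{dA\iota\log(1+K)/K}.$$

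**Theorem 5.3** (Lower bound). Fix any penalty, decoder family, $d$ and $K$, and put $\omega=\omega_d(K^{-1/2})$. There is a problem with $H=A=|\mathcal M|=2$ and $C_{vr}=1$ such that every algorithm has, in one of the two models,

$$\mathbb E\,\mathrm{Regret}(K)\ge cK\min\{\omega,\ \omega^2/\eta\}.$$

Here $c>0$ is an absolute constant, and the minimum equals $\omega$ if $\eta=0$. The same bound without the factor $K$ holds for the expected suboptimality of any policy returned after $K$ episodes. The two models have the same factors, and both satisfy $\mathbb E_\pi[\phi_1\phi_1^\top]\succeq I/(2d)$ for every $\pi$.

The last property is the coverage condition (6.5) of He et al. (2026), at the only step that has a transition. The difficulty therefore comes from the unknown features and not from exploration.

The next result shows that the quadratic term in Theorem 5.3 is the right one.

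**Theorem 5.4** (Policy regularization squares the modulus). Let $\eta>0$, let the penalty be KL or $\chi^2$, and let Assumption 3.2 hold. With probability at least $1-\alpha$, Algorithm 1 satisfies

$$\mathrm{Regret}(K)\le C(H,\beta,\eta)\,C_{vr}\sum_{k=1}^K\omega_{2d}\big(\sqrt{\iota/k}\big)^2 .$$

This holds for any choice of $M_k\in\mathcal M_k$, so optimism is not needed. The constant is exponential in $H$.

**Corollary 5.5** (Unrestricted decoders). Let $\mathcal F$ contain all probability measures, and let the penalty be law-based. If the degree is $1$, then $\omega_d(\delta)\le\delta$, and Theorem 5.2 gives $\widetilde{\mathcal O}(\sqrt K)$ regret. If the degree is larger, the minimax regret is $\Omega(K)$ for $d=3$ and every fixed $\eta\ge0$.

## 6. Gaussian Decoders

The obstacle in Corollary 5.5 is that one kernel can have several factorizations. A natural remedy is to use identifiable decoders. In this section we take

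$$\mathcal F=\{N(z,I):z\in\mathbb R^D\},\qquad D\ge2,$$

which corresponds to a squared-error reconstruction loss. The means need not be bounded or separated.

### 6.1. A Dimension-Free Stability Inequality

**Theorem 6.1.** Let $\nu$ be a nonzero signed measure on $\mathbb R^D$ with at most $r$ atoms. For every $t\in[0,1]$,

$$\|\nu*\gamma_t\|\le r^3\,\|\nu\|^{1-t}\,\|\nu*\gamma_1\|^{t}.$$

A backup of degree $m$ is an expectation over $m$ independent draws from the same factor. For Gaussians, these draws carry the same information as one draw with variance $1/m$. The agent sees only one draw with variance $1$, and Theorem 6.1 with $t=1/m$ bounds what this costs.

### 6.2. Regret Bounds

**Theorem 6.2** (Gaussian modulus). Let the penalty be law-based, let $\delta$ be sufficiently small, and put $\ell=\log(1/\delta)$. The upper bounds below hold for all $d$. The lower bounds hold for $d\ge C_0\ell^{3/2}$, where $C_0$ is absolute. The other constants, and the threshold on $\delta$, depend only on the penalty and on $m$.

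(a) If the degree is $m<\infty$, then $\omega_d(\delta)\le2(2e)^md^3\delta^{1/m}$. For every integer $m\ge1$ not exceeding the degree, $\omega_d(\delta)\ge c\,\delta^{1/m}$.

(b) For KL, $e^{-C\sqrt\ell}\le\omega_d(\delta)\le4d^3e^{-c\sqrt\ell}$.

(c) For $\chi^2$ with $\beta<1/2$, $c/\ell\le\omega_d(\delta)\le C\log(d\ell)/\ell$.

(d) For the TV ball, $c/\sqrt\ell\le\omega_d(\delta)\le C\sqrt{\log(d\ell)/\ell}$.

**Theorem 6.3** (Trichotomy). For every $f$ and $\beta>0$, the penalty $\beta\mathrm D_f$ has degree $1$, $2$ or $\infty$. If $f$ is real analytic on $(0,\infty)$ and is not a quadratic polynomial, then the degree is $\infty$.

**Corollary 6.4** (Minimax regret). Fix a law-based penalty of degree $m$, and fix $A,H,|\mathcal M|\ge2$ and $C_{vr}\ge1$. Let $C_0\log^{3/2}K\le d\le\operatorname{polylog}K$.

- If $m<\infty$ and $\eta=0$, the minimax regret is $\widetilde\Theta(K^{1-1/(2m)})$.
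- If $m=\infty$, it is $K^{1-o(1)}$ for every fixed $\eta\ge0$.
- The rates in Table 1 hold.

Consequently, an $\epsilon$-optimal policy can be learned from $\operatorname{poly}(d,A,H,\log|\mathcal M|,C_{vr},1/\epsilon)$ episodes if and only if the degree is finite. This rules out the KL, reverse KL, squared Hellinger and Jensen-Shannon penalties for every $\beta$. It also separates the two TV formulations. For $\eta=0$, the TV penalty needs order $\epsilon^{-2}$ episodes, while the TV ball needs $\exp(\Omega(\epsilon^{-2}))$ on instances with $d=\mathcal O(\epsilon^{-3})$.

**Remark 6.5** (A repair for KL). Put $w_i=\mathbb E_{\mu_i}e^{-V/\beta}$. The $d$-rectangular KL backup is $-\beta\langle\phi,\log w\rangle$. Moving the logarithm outside gives $-\beta\log\langle\phi,w\rangle$, the more conservative $(s,a)$-rectangular backup. It depends only on the kernel and is $\beta(e^{1/\beta}-1)$-Lipschitz in TV. For this modified objective, under its own bounded visitation ratio, the proof of Theorem 5.2 gives $\widetilde{\mathcal O}(\sqrt K)$ regret with any decoders.

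## 7. Conclusion

Penalties that share one rate when features are known behave very differently when features are learned. With Gaussian decoders, the degree of the robust backup decides the rate, and TV, $\chi^2$ and KL represent the only three possibilities for $f$-divergence penalties. Our lower bounds let $d$ grow with $K$, so they do not describe the limit of fixed $d$. We have not optimized the dependence on $d$, $A$ and $H$. The exact rates for the two TV formulations with $\eta>0$ remain open.

## References

Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

Agmon, S. and Nirenberg, L. Properties of solutions of ordinary differential equations in Banach space. *Comm. Pure Appl. Math.*, 1963.

Borwein, P. and Erdélyi, T. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.

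Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

Doss, N., Wu, Y., Yang, P., and Zhou, H. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

Fan, K. and Hoffman, A. Lower bounds for the rank and location of the eigenvalues of a matrix. *NBS Appl. Math. Ser.*, 1954.

Ghosh, D., Atia, G., and Wang, Y. Online robust reinforcement learning with general function approximation. arXiv:2512.18957, 2025.

Goyal, V. and Grand-Clément, J. Robust Markov decision processes: Beyond rectangularity. *Math. Oper. Res.*, 2023.

Hartman, P. and Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 1959.

He, Y., Liu, Z., Wang, W., and Xu, P. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*, 2025.

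He, Y., Liu, Z., and Xu, P. Doubly regularized Markov decision processes for robust reinforcement learning. *ICML*, 2026.

Hu, Y., Ma, H., Dai, B., and Li, N. Efficient duple perturbation robustness in low-rank MDPs. arXiv:2404.08089, 2024.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

Liu, Q., Netrapalli, P., Szepesvári, C., and Jin, C. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

Liu, Z. and Xu, P. Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. *AISTATS*, 2024.

Ma, X., et al. Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620, 2022.

Micciancio, D. and Regev, O. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

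Qiao, M., Guruganesh, G., Rawat, A. S., Dubey, A., and Zaheer, M. A Fourier approach to mixture learning. *NeurIPS*, 2022.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Tang, C., Liu, Z., and Xu, P. Robust offline reinforcement learning with linearly structured $f$-divergence regularization. *ICML*, 2025.

Timan, A. F. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

Uehara, M., Zhang, X., and Sun, W. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.

Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A. Proofs of the Results for General Decoders

Write $\mathcal T^o=\mathcal T^{M^o}$, $P^o=P^{M^o}$, $\mathrm d_h^k=\mathrm d_h^{\pi^k}$, and $\varepsilon_h^M(s,a)=\mathrm{LC}(P_h^M(\cdot|s,a),P_h^o(\cdot|s,a))$.

### A.1. Technical Lemmas

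**Lemma A.1.** For $t\in[0,1]$, we have $\omega_d(t\delta)\ge t\,\omega_d(\delta)$. Moreover, for all $V:\mathcal S\to[0,1]$ and $\delta>0$,

$$|\mathcal T_h^MV-\mathcal T_h^oV|\le\omega_{2d}(\delta)\big(1+\varepsilon_h^M/\delta\big).\tag{A.1}$$

*Proof.* Replace $\phi,\phi'$ by $\frac12(\phi+\phi')\pm\frac t2(\phi-\phi')$. This preserves the sum of the two mixtures and multiplies their difference by $t$. Both the distance and the objective in Definition 5.1 are therefore multiplied by $t$.

Pooling the factors of $M$ and $M^o$ bounds the left side of (A.1) by $\omega_{2d}(\varepsilon_h^M)$. Use monotonicity if $\varepsilon_h^M\le\delta$, and the first claim otherwise. $\square$

**Lemma A.2.** With probability at least $1-\alpha$, for all $k$ we have $M^o\in\mathcal M_k$ and

$$\sum_{j<k}\mathbb E_{\mathrm d_h^j}\big[(\varepsilon_h^M)^2\big]\le3\iota\qquad\text{for all }M\in\mathcal M_k,\ h<H.\tag{A.2}$$

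*Proof.* Fix $M$ and $h$. Let $X_k=\mathcal L_h^k(M)-\mathcal L_h^k(M^o)$, and let $Y_k$ be the sum in (A.2). The process $e^{X_k}$ is a nonnegative supermartingale. By (1.1), so is $e^{(X_k+Y_k)/2}$. Ville's inequality and a union bound show that, with probability at least $1-\alpha$, we have $X_k\le\iota$ and $X_k+Y_k\le2\iota$ for all $k,M,h$. The first inequality gives $M^o\in\mathcal M_k$. Every $M\in\mathcal M_k$ has $X_k\ge-\iota$, so the second gives (A.2). $\square$

### A.2. Proofs of the Main Results

*Proof of Theorem 5.2.* Work on the event of Lemma A.2. Let $\widehat V,\widehat Q$ be the optimal values of $M_k$, and put $\pi=\pi^k$ and $\varepsilon_h^k=\varepsilon_h^{M_k}$. The policy regularizer cancels, so $\widehat V_h-V_h^\pi=\langle\pi_h,\widehat Q_h-Q_h^\pi\rangle$. Also,

$$\widehat Q_h-Q_h^\pi=(\mathcal T_h^{M_k}-\mathcal T_h^o)\widehat V_{h+1}+\big(\mathcal T_h^o\widehat V_{h+1}-\mathcal T_h^oV_{h+1}^\pi\big).$$

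The last bracket vanishes for $h=H-1$. For smaller $h$, it is at most the expectation of $\widehat V_{h+1}-V_{h+1}^\pi$ under the worst-case factors of $\pi$. Optimism, (A.1) and Assumption 3.2 now give

$$\mathrm{Regret}(K)\le C_{vr}\,\omega_{2d}(\delta_K)\sum_{h<H}\sum_{k=1}^K\big(1+\mathbb E_{\mathrm d_h^k}[\varepsilon_h^k]/\delta_K\big).$$

It remains to show that $\sum_k\mathbb E_{\mathrm d_h^k}[\varepsilon_h^k]\le6K\delta_K$. This is trivial if $\delta_K>1$, so assume $\delta_K\le1$.

Let $\xi$ be the product of $\sum_i\mu^o_{h-1,i}$ with the counting measure on actions. For $h=1$, use the initial law in place of this sum. Then $\xi$ has mass at most $dA$, and $\mathrm d_h^k$ has a density $g_k\in[0,1]$ with respect to $\xi$. Put $G_k=\sum_{j<k}g_j$. Pointwise,

$$\sum_{k:\,G_k<1}g_k\le2,\qquad \sum_{k:\,G_k\ge1}\frac{g_k^2}{G_k}\le\sum_k\frac{2g_k}{1+G_k}\le4\log(1+K).$$

By (A.2), $\int G_k(\varepsilon_h^k)^2d\xi\le3\iota$. The Cauchy-Schwarz inequality yields

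$$\sum_k\int g_k\varepsilon_h^k\,d\xi\le2dA+\sqrt{4dA\log(1+K)\cdot3K\iota}\le6K\delta_K,$$

where we used $dA\le K\delta_K^2\le K\delta_K$. $\square$

*Proof of Theorem 5.3.* Choose $\phi,\phi',(\mu_i),V$ that are feasible in Definition 5.1 for $\delta=K^{-1/2}$, with objective $\zeta\ge\omega/2$. Let $r_1=0$ and $r_2(s,a)=V(s)$. The initial state is $x_0$ with probability $1/2$, and is $x_i$ with probability $1/(2d)$ for each $1\le i\le d$.

At $x_i$ with $i\ge1$, both actions have feature $e_i$, which gives the coverage claim. At $x_0$, the two actions have features $(\phi,\phi')$ in $M_+$ and $(\phi',\phi)$ in $M_-$. Assumption 3.2 concerns only $h=1$, so $C_{vr}=1$.

The optimal action values at $x_0$ are $\bar Q\pm\zeta/2$ for some $\bar Q$, in opposite orders in the two models. Hence $V_1^*(x_0)=\bar Q+g$, where $g=\eta\log\cosh(\zeta/2\eta)$, or $g=\zeta/2$ if $\eta=0$. Every policy has $V_2^\pi\le V$, so its two values at $x_0$ sum to at most $2\bar Q$. Its two suboptimalities, both nonnegative, therefore sum to at least $g$.

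By (1.1), each episode has conditional Hellinger affinity at least $1-1/K$ between the models. The laws $\mathbb P_\pm$ of the whole interaction thus have affinity at least $(1-1/K)^K\ge1/4$. This gives $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12(1/4)^2$. So one model has expected regret at least $Kg/64$. In the same way, a returned policy has expected suboptimality at least $g/64$ in one model. Finally, $\log\cosh x\ge c\min\{x,x^2\}$ for $x\ge0$. $\square$

*Proof of Theorem 5.4.* For $V\in[0,1]$, the worst-case factor has density at most $L$, where $L=e^{1/\beta}$ for KL and $L=1+1/(2\beta)$ for $\chi^2$. Using each minimizer in the other problem, and then Jensen's inequality, gives

$$|\mathcal T_h^oV-\mathcal T_h^oV'|^2\le L\,P_h^o|V-V'|^2\qquad\text{for }V,V'\in[0,1].$$

Put $B=e^{1/\eta}$ and $\sigma(Q)=\eta\log\mathbb E_{\widetilde\pi}e^{Q/\eta}$. On $[0,1]^A$, the gradient of $\sigma$ is a policy lying between $\widetilde\pi/B$ and $B\widetilde\pi$. Its Hessian is the covariance under that policy, divided by $\eta$. Hence

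$$|\sigma(Q')-\sigma(Q)|^2\le B\,\mathbb E_{\widetilde\pi}|Q'-Q|^2,$$

$$\sigma(Q')-\sigma(Q)-\langle\nabla\sigma(Q),Q'-Q\rangle\le\frac{B}{2\eta}\mathbb E_{\widetilde\pi}|Q'-Q|^2.\tag{A.3}$$

Let $\|\cdot\|_h$ be the $L^2(\mathrm d_h^{\widetilde\pi})$ norm, and keep the notation of the proof of Theorem 5.2. We have $B^{-H}\mathrm d_h^{\widetilde\pi}\le\mathrm d_h^j\le B^H\mathrm d_h^{\widetilde\pi}$ for all $j$. So (A.2) gives $\|\varepsilon_h^k\|_h^2\le6B^H\iota/k$, which is trivial for $k=1$. By (A.1),

$$\|\widehat Q_h-Q_h^*\|_h\le\big(1+\sqrt{6B^H}\big)\,\omega_{2d}\big(\sqrt{\iota/k}\big)+\sqrt{BL}\,\|\widehat Q_{h+1}-Q_{h+1}^*\|_{h+1}.$$

Since $\widehat Q_H=Q_H^*$, each of these norms is at most $C(H,\beta,\eta)\,\omega_{2d}(\sqrt{\iota/k})$.

Finally, $V_h^*-V_h^\pi$ equals the left side of (A.3) at $(Q,Q')=(\widehat Q_h,Q_h^*)$, plus $\langle\pi_h,Q_h^*-Q_h^\pi\rangle$. Unrolling under the worst-case factors of $\pi$ gives

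$$J_{M^o}^*-J_{M^o}^\pi\le\frac{C_{vr}B^{H+1}}{2\eta}\sum_{h<H}\|\widehat Q_h-Q_h^*\|_h^2 .$$

Summing over $k$ finishes the proof. $\square$

*Proof of Corollary 5.5.* Suppose the degree is $1$ and $V$ has finite range. Then $\rho(\mu,V)=\mathbb E_\mu U$ for some $U:\mathcal S\to[0,1]$, and (1.1) gives $\omega_d(\delta)\le\delta$.

Otherwise, some continuous $\Psi_v$ is not affine. There are then $\mu_1,\mu_2,V$ such that $\mu_3=\frac12(\mu_1+\mu_2)$ has $\rho(\mu_3,V)\ne\frac12\rho(\mu_1,V)+\frac12\rho(\mu_2,V)$. The features $(\frac12,\frac12,0)$ and $(0,0,1)$ show that $\omega_3(0)>0$, and Theorem 5.3 applies. $\square$

## B. Proofs of the Results for Gaussian Decoders

### B.1. Proof of the Stability Inequality

In the next two lemmas, $\nu=\sum_{i=1}^r\nu_i\delta_{z_i}$ and $t>0$.

**Lemma B.1.** $\big|\sum_i\nu_ie^{-|z_i|^2/(2t)}\big|\le r\,\|\nu*\gamma_t\|$.

*Proof.* By scaling, take $t=1$. Let

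$$g(x)=\frac{(\nu*\gamma_1)(x)}{\gamma_1(x)}=\sum_i\nu_ie^{\langle z_i,x\rangle-|z_i|^2/2}.$$

The claim is that $|g(0)|\le r\,\mathbb E_{\gamma_1}|g|$, so assume $g(0)\ne0$. Draw $X_1,\dots,X_N$ independently from $\gamma_{1/2}$. The matrix $W_{jl}=g(X_j-X_l)$ has rank at most $r$, because each exponential factors.

Divide row $j$ by $S_j=\sum_l|W_{jl}|$. The resulting matrix has at most $r$ nonzero eigenvalues, each of modulus at most $1$. Its trace therefore gives $|g(0)|\sum_jS_j^{-1}\le r$. By the Cauchy-Schwarz inequality, $N^2|g(0)|\le r\sum_jS_j$. Since $X_j-X_l\sim\gamma_1$ for $j\ne l$, taking expectations gives

$$N^2|g(0)|\le r\big(N|g(0)|+N(N-1)\,\mathbb E_{\gamma_1}|g|\big).$$

Let $N\to\infty$. $\square$

**Lemma B.2.** $\|\nu*\gamma_t\|^2\le r\sum_{i,j}\nu_i\nu_je^{-|z_i-z_j|^2/(4t)}$.

*Proof.* Put $g_i=\sqrt{\gamma_t(\cdot-z_i)}$, so that $\langle g_i,g_j\rangle=e^{-|z_i-z_j|^2/(8t)}$. By the spectral theorem on the span of the $g_i$,

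$$\sum_i\nu_ig_i(x)g_i(y)=\sum_{l}\lambda_lh_l(x)h_l(y)$$

for at most $r$ orthonormal functions $h_l$. Setting $x=y$ gives $\|\nu*\gamma_t\|\le\sum_l|\lambda_l|\le(r\sum_l\lambda_l^2)^{1/2}$. Finally, $\sum_l\lambda_l^2=\sum_{i,j}\nu_i\nu_j\langle g_i,g_j\rangle^2$. $\square$

*Proof of Theorem 6.1.* Let $t_1,t_2\ge0$ and $t=(t_1+t_2)/2>0$. Let $\check\nu$ be the reflection of $\nu$. The measure $\nu*\check\nu$ has at most $r^2$ atoms. Apply Lemma B.2 to $\nu$, and then Lemma B.1 to $\nu*\check\nu$ with variance $2t$:

$$\|\nu*\gamma_t\|^2\le r^3\|\nu*\check\nu*\gamma_{t_1+t_2}\|\le r^3\|\nu*\gamma_{t_1}\|\,\|\nu*\gamma_{t_2}\|.$$

Define $F(t)=\log\|\nu*\gamma_t\|-(1-t)\log\|\nu\|-t\log\|\nu*\gamma_1\|$. This function is bounded on $[0,1]$ and vanishes at both endpoints. Every $t\in(0,1)$ is the midpoint of an endpoint and another point of $[0,1]$. Thus $\sup F\le\frac32\log r+\frac12\sup F$, which gives $F\le3\log r$. $\square$

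### B.2. Proof of the Upper Bounds in Theorem 6.2

**Lemma B.3.** Suppose that every $v$ has a function $U:\{1,\dots,J\}^n\to[-B,B]$ with $|\mathbb E_{p^{\otimes n}}U-\Psi_v(p)|\le\epsilon$ for all $p\in\Delta_J$. Then $\omega_d(\delta)\le2\epsilon+2Bd^3\delta^{1/n}$.

*Proof.* Take a feasible point of Definition 5.1 in which $V$ has range $v$ and $\mu_i=N(z_i,I)$. Put $\nu=\sum_i(\phi_i-\phi_i')\delta_{z_i}$, so that $\|\nu\|\le2$ and $\|\nu*\gamma_1\|\le2\delta$.

View $U$ as a function of $n$ independent draws from $N(z,I)$. Its conditional expectation given their average is a function $\bar U$ that does not depend on $z$, with $|\bar U|\le B$. The objective is therefore at most

$$2\epsilon+\int\bar U\,d(\nu*\gamma_{1/n})\le2\epsilon+B\|\nu*\gamma_{1/n}\|.$$

Apply Theorem 6.1. $\square$

**Finite degree.** Write $\Psi_v(p)=\mathbb E_{p^{\otimes m}}U$ with $U$ symmetric. The polarization identity reads

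$$U(j_1,\dots,j_m)=\frac1{m!}\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}|I|^m\,\Psi_v\Big(\frac1{|I|}\sum_{i\in I}e_{j_i}\Big).$$

Hence $|U|\le2^mm^m/m!\le(2e)^m$. Lemma B.3 with $\epsilon=0$ proves (a).

**KL.** Put $y_j=1-e^{-v_j/\beta}$, which is at most $\tau=1-e^{-1/\beta}$. Then $\Psi_v(p)=\beta\sum_{l\ge1}\langle p,y\rangle^l/l$. The function $U=\beta\sum_{l\le n}y_{j_1}\cdots y_{j_l}/l$ lies in $[0,1]$ and has bias at most $\tau^n$. Taking $n=\lceil\sqrt\ell\rceil$ proves (b).

**TV ball.** Let $\hat p$ be the empirical law of the $n$ draws, and take $U=\Psi_v(\hat p)$. The adversary moves the top mass $b$ to $v_1$, so

$$\Psi_v(p)=v_1+\int_{v_1}^1\Big(\sum_{j:\,v_j>x}p_j-b\Big)_+dx .$$

The bias is therefore at most $1/(2\sqrt n)$.

**$\chi^2$.** Again take $U=\Psi_v(\hat p)$. The optimal density at $p$ is $w_j=(1-(v_j-\lambda)/(2\beta))_+$, where $\lambda\in[0,1]$ is chosen so that $\langle p,w\rangle=1$. It is at most $L=1+1/(2\beta)$. Put $Z=\langle\hat p,w\rangle$ and

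$$\mathcal G(w')=\sum_j\hat p_j\big(v_jw_j'+\beta(w_j'-1)^2\big)+\lambda\big(1-\langle\hat p,w'\rangle\big).$$

The vector $w$ minimizes $\mathcal G$ over $w'\ge0$. So $\mathcal G(w)\le\Psi_v(\hat p)$, and also $\mathbb E\,\mathcal G(w)=\Psi_v(p)$.

If $Z\ge1/2$, then $w/Z$ is feasible at $\hat p$, and

$$\Psi_v(\hat p)\le\mathcal G(w/Z)=\mathcal G(w)+\beta(1/Z-1)^2\sum_j\hat p_jw_j^2\le\mathcal G(w)+4\beta L^2(1-Z)^2 .$$

If $Z<1/2$, then $\mathcal G(w)\ge0$ and $\Psi_v(\hat p)\le1\le4(1-Z)^2$. Since $\mathbb E(1-Z)^2\le L/n$, the bias is at most $4(1+\beta L^2)L/n$.

For (c) and (d), choose $n=\lfloor\ell/\log(d^3\ell)\rfloor$, so that $d^3\delta^{1/n}\le1/\ell$. If this gives $n=0$, the claims follow from $\omega_d\le1$. $\square$

### B.3. Proof of the Lower Bounds in Theorem 6.2

Let $E_n(\psi;a)$ be the error of best uniform approximation of $\psi$ on $[-a,a]$ by polynomials of degree *less than* $n$. Any $n$-th finite difference of $\psi$ with nodes in $[-a,a]$ is at most $2^nE_n(\psi;a)$ in absolute value.

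**Lemma B.4.** Let $p$ be interior to $\Delta_J$, let $p\pm q\in\Delta_J$, and put $\psi(t)=\Psi_v(p+tq)$. Let $n\ge1$, $0<a\le1/4$ and $T=n^2\log(1/a)$. There are absolute constants $c,C>0$ such that

$$\omega_d(e^{-T})\ge c\,E_n(\psi;a)\qquad\text{whenever }d\ge CT^{3/2}.$$

*Proof.* **The value function.** Put $\theta=\sqrt{2\log(1/a)}$. For $x\in\mathbb R^D$, split $[0,1)$ into consecutive intervals of lengths $p_j+q_j\cos(\theta x_1)$. Let $V(x)=v_j$ if the standard normal distribution function at $x_2$ lies in the $j$-th interval. Under $N(ze_1,I)$, the law of $V$ is $p+aq\cos(\theta z)$. Hence

$$\rho\big(N(ze_1,I),V\big)=\psi(a\cos\theta z).\tag{B.1}$$

All means will lie on the first axis, so distances between mixtures can be computed in one dimension.

**The mixtures.** Take nodes $t_l=a\cos\vartheta_l$ and weights $c_l$ from Lemma D.1, for $0\le l\le n$. Put $s=3T$ and $u=s/(s+1)$. Define

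$$\Gamma_l=\frac\pi\theta\sum_{\pm}\ \sum_{z\in(\pm\vartheta_l+2\pi\mathbb Z)/\theta}\gamma_s(z)\,\delta_z,\qquad G_\pm=2\sum_l(\pm c_l)_+\,\Gamma_l .$$

The coefficients in each of $G_+$ and $G_-$ sum to one. We have $\gamma_s(z)\gamma_1(x-z)=\gamma_{s+1}(x)\gamma_u(z-ux)$, so Poisson summation gives

$$(\Gamma_l*\gamma_1)(x)=\gamma_{s+1}(x)\Big(1+2\sum_{j\ge1}a^{uj^2}\cos(j\vartheta_l)\cos(ju\theta x)\Big).$$

It also gives $\|\Gamma_l\|=1+2\sum_{j\ge1}a^{sj^2}\cos(j\vartheta_l)=1+\mathcal O(e^{-3T})$.

Since $T\ge\log4$, we have $u\ge4/5$ and $a^u\le1/3$. The densities $g_\pm=G_\pm*\gamma_1$ are therefore at least $\gamma_{s+1}/4$. For $j<n$, the number $\cos(j\vartheta_l)$ is a polynomial of degree $j$ in $t_l$, so these terms cancel in $g_+-g_-$. Using $uT\ge T-1/3$, we get

$$|g_+-g_-|\le4\gamma_{s+1}\sum_{j\ge n}a^{uj^2}\le6e^{1/3}e^{-T}\gamma_{s+1}.$$

Thus $\|\sqrt{g_+}-\sqrt{g_-}\|_2=\mathcal O(e^{-T})$.

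**Truncation.** Restrict each $\Gamma_l$ to $|z|\le4T+2\pi/\theta$ and normalize it. By comparison with an integral, the discarded mass is at most $\gamma_s(|z|>4T)\le2e^{-8T/3}$. Each $\Gamma_l$ thus changes by $\mathcal O(e^{-2T})$ in norm, and each $\sqrt{g_\pm}$ changes by $\mathcal O(e^{-T})$ in $L^2$.

The new $G_\pm$ are probability measures with $\mathcal O(n\theta T)=\mathcal O(T^{3/2})$ atoms in total. By (1.1), their mixtures are at Le Cam distance $\mathcal O(e^{-T})$. By (B.1), $\rho$ equals $\psi(t_l)$ at every atom of $\Gamma_l$. The objective in Definition 5.1 is therefore exactly $2\sum_lc_l\psi(t_l)=2E_n(\psi;a)$. Lemma A.1 removes the constant in the distance. $\square$

**Part (a).** Some $\Psi_v$ is not a polynomial of degree less than $m$. It then has a nonzero $m$-th difference with interior nodes $p^0,p^0+y,\dots,p^0+my$. Otherwise, all $m$-th directional derivatives of its mollifications would vanish, making it such a polynomial.

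For every integer $N\ge1$, this difference is a sum of $N^m$ differences with step $y/N$ and nodes on the same segment. One of them, with first node $p$, has absolute value at least $cN^{-m}$.

Fix $\kappa>0$ so that the segment stays in the simplex when shifted by $\pm q$, where $q=\kappa y$. Set $a=\delta^{1/m^2}$ and $N=\lceil m/(\kappa a)\rceil$. For $\psi(t)=\Psi_v(p+tq)$, the nodes lie in $[0,a]$. So $E_m(\psi;a)\ge c(2N)^{-m}\ge c'\delta^{1/m}$. Apply Lemma B.4 with $n=m$ and $T=\ell$.

For the remaining parts, take $v=\{0,1\}$, $a=1/4$ and $n=\lceil\sqrt{\ell/\log4}\rceil$. Then $\ell\le T\le4\ell$. Write $\Psi(x)$ for the backup when the value $1$ has probability $x$.

**Part (b).** With $\tau=\tanh(1/(2\beta))$, we have $\psi(t)=\Psi(\frac{1+t}2)=\psi(0)-\beta\log(1-\tau t)$. On $[0,a]$, this gives $\psi^{(n)}\ge\beta(n-1)!\,\tau^n$. The $n$-th difference with step $a/n$ shows that

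$$E_n(\psi;a)\ge\frac\beta n\Big(\frac\tau{8e}\Big)^n\ge e^{-C\sqrt\ell}.$$

**Parts (c) and (d).** Direct minimization gives

$$\Psi_{\chi^2}(x)=x-\frac{x(1-x)}{4\beta}+\frac{x\,(1-2\beta-x)_+^2}{4\beta(1-x)},\qquad \Psi_{\rm ball}(x)=(x-b)_+ .$$

Neither function is a polynomial. Center the segment at $x=1-2\beta$ and at $x=b$, respectively.

For $\chi^2$, the function $\psi$ on $[-a,a]$ is a nonzero multiple of $t|t|$ plus a function with a Lipschitz second derivative. Lemma D.2 gives $E_n(\psi;a)\ge cn^{-2}$ for large $n$. For the ball, $\psi$ is a nonzero multiple of $|t|$ plus a linear function, so $E_n(\psi;a)\ge c/n$. Lemma B.4 finishes the proof. $\square$

### B.4. Proof of Corollary 6.4

For the lower bounds, apply Theorems 5.3 and 6.2 with $\delta=K^{-1/2}$. If the degree is infinite, part (a) holds for every $m$.

For the upper bounds, take $\alpha=1/K$. Each $\pi^k$ pays a regularization cost of at most $1$ per step, so the failure event adds at most $H+1$ to the expected regret. Substitute Theorem 6.2 into Theorem 5.2, where $\delta_K=\widetilde{\mathcal O}(K^{-1/2})$. For the $\chi^2$ and KL penalties with $\eta>0$, use Theorem 5.4 instead, bounding the terms with $k\le\sqrt K$ by $1$. $\square$

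## C. Proof of the Trichotomy

*Proof of Theorem 6.3.* Since $f$ is not affine, $f(0)+f'(\infty)>0$. So $\Psi_{\{0,1\}}$ vanishes at one vertex and is positive at the other, and the degree is not $0$.

Suppose that the degree is finite and that some $\Psi_v$ is not affine. We show that $\Psi_v$ is quadratic. Let $u(y)=\inf_{t\ge0}\{ty+\beta f(t)\}$. This function is concave, nondecreasing, and continuous on the interval where it is finite. For interior $p$, Lagrange duality gives

$$\Psi_v(p)=\max_\lambda\Big\{\lambda+\sum_jp_j\,u(v_j-\lambda)\Big\}.\tag{C.1}$$

In the coordinates $p_2,\dots,p_J$, every maximizer $\lambda$ satisfies

$$\nabla\Psi_v(p)=\big(u(v_j-\lambda)-u(v_1-\lambda)\big)_{j\ge2}.\tag{C.2}$$

**Step 1: an interval of multipliers.** Take interior points $p^1,p^2$ with different gradients and with maximizers $\lambda_1<\lambda_2$. Put $\Lambda=(\lambda_1,\lambda_2)$ and $g(\lambda)=u(v_J-\lambda)-u(v_1-\lambda)$. Each increment $u(v_{j+1}-\lambda)-u(v_j-\lambda)$ is nondecreasing in $\lambda$. By (C.2), these increments are not all constant, so $g$ is not constant on $\Lambda$.

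Fix $\lambda\in\Lambda$, and take supergradients $s_j$ of $u$ at $v_j-\lambda$. Concavity gives $\langle p^1,s\rangle\ge1\ge\langle p^2,s\rangle$. Hence $\langle p,s\rangle=1$ for some interior $p$, and $\lambda$ is a maximizer at $p$. It follows that either $s_1>1>s_J$ or $s_1=1=s_J$.

For any $w\in(v_1,v_J)$, a supergradient at $w-\lambda$ lies between $s_J$ and $s_1$. So $1$ is a strictly positive convex combination of these three numbers. Thus $\lambda$ is also a maximizer at an interior point for the range $\{v_1,w,v_J\}$.

**Step 2: a functional equation.** The function $\Psi_{\{v_1,w,v_J\}}$ is a polynomial in two variables. By (C.2), its gradient maps the open simplex into a locally Lipschitz curve and at most one further point. This set has measure zero, so the Hessian determinant vanishes identically. By Lemma D.3, the gradient takes its values in a line. Since $g$ is not constant, there are numbers $a(w),b(w)$ with

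$$u(w-\lambda)=u(v_1-\lambda)+a(w)+b(w)g(\lambda)\qquad\text{for }w\in(v_1,v_J),\ \lambda\in\Lambda.\tag{C.3}$$

**Step 3: solving the equation.** Integrate (C.3) against test functions $\varphi\in C_c^\infty(\Lambda)$ with $(\int\varphi,\int\varphi g)$ equal to $(1,0)$ and to $(0,1)$. This shows that $a$ and $b$ are smooth. So $u$ is smooth on $I=(v_1-\lambda_2,\,v_J-\lambda_1)$, and $g$ is smooth on $\Lambda$.

Differentiating (C.3) gives $-u''(w-\lambda)=b'(w)g'(\lambda)$. Applying $\partial_w+\partial_\lambda$ gives $b''g'+b'g''=0$. Evaluating at a point where $g'\ne0$ yields $b''=-\kappa b'$ for a constant $\kappa$. Therefore $u''(y)=-c_0e^{-\kappa y}$ on $I$, and $c_0>0$ because $g$ is not constant.

By Step 1 and strict concavity, the maximizer in (C.1) lies in $\Lambda$ for a nonempty open set of $p$. Suppose $\kappa\ne0$, and write $u(y)=c_1+c_2y-c_0\kappa^{-2}e^{-\kappa y}$. Stationarity reads

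$$1-c_2=\frac{c_0}{\kappa}\,e^{\kappa\lambda}\sum_jp_je^{-\kappa v_j}\ne0 .$$

On that open set we then have

$$\Psi_v(p)=\text{const}+c_2\sum_jp_jv_j-\frac{1-c_2}{\kappa}\log\sum_jp_je^{-\kappa v_j},$$

which is not a polynomial. So $\kappa=0$ and $u$ is quadratic on $I$. The maximizer is then affine in $p$, and $\Psi_v$ is quadratic on an open set, hence everywhere. This proves the first claim.

**Step 4: analytic $f$.** If the degree is $2$, then $u$ is a strictly concave quadratic on an interval. By conjugacy, $f$ is quadratic on an interval, and an analytic $f$ is then quadratic everywhere.

It remains to exclude degree $1$. An analytic $f$ that is not affine is strictly convex, so we can choose $0<w\le\min\{1,\beta(f'(\infty)-f'(1))\}$. Then $\Psi_{\{0,w\}}$ equals $0$ and $w$ at the two vertices. At the midpoint, moving mass $x$ to the value $0$ gains the adversary $wx$ and costs $o(x)$. The value there is less than $w/2$, so $\Psi_{\{0,w\}}$ is not affine. $\square$

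## D. Auxiliary Lemmas

We use the following classical results.

**Lemma D.1** (Dual form of Chebyshev's alternation theorem; Timan, 1963). Let $\psi$ be continuous on $[-a,a]$. There are nodes $t_0,\dots,t_n\in[-a,a]$ and weights $c_l$ with $\sum_l|c_l|=1$ such that $\sum_lc_l\psi(t_l)=E_n(\psi;a)$, and $\sum_lc_lP(t_l)=0$ for every polynomial $P$ of degree less than $n$.

**Lemma D.2** (Bernstein and Jackson; Timan, 1963). For fixed $a$, we have $E_n(|t|;a)=\Theta(n^{-1})$ and $E_n(t|t|;a)=\Theta(n^{-2})$. If $\psi''$ is Lipschitz on $[-a,a]$, then $E_n(\psi;a)=\mathcal O(n^{-3})$.

**Lemma D.3** (Hartman & Nirenberg, 1959). If $F\in C^2(\mathbb R^2)$ satisfies $\det\nabla^2F\equiv0$, then its graph is a cylinder. In particular, $\nabla F$ takes its values in a line.
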